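# Smooth backfitting with growing parametric help and without additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric help subtracts a fitted member of a linear family before smooth backfitting and adds it back afterwards. For an additive regression function and a fixed smooth family, this is known to lower the constant in the leading bias at no first-order cost in variance. We prove an expansion of the helped local linear estimator in which the regression function need not be additive, the family need not be smooth, and its dimension may grow like the reciprocal of the bandwidth $h$. The target is the best additive approximation. We assume a design density bounded above and below on a cube, with continuous marginals, moment conditions on the errors, $nh^3/\log n\to\infty$, and bounds on the leverage and approximation error of the family. The expansion settles the non-additive case left open by Hong, Lee and Park (2023). For twice continuously differentiable components and $\log n=O(nh^4)$, help from splines on $J$ cells, with $J\to\infty$ and $Jh\to0$, removes the bias of order $h^2$ and leaves the leading stochastic term unchanged. This holds at every point, including the boundary, for the sum and for all components. In the Gaussian additive model, for Hölder smoothness above two and these bandwidths, the spline-helped estimator attains the centered local linear limit law at an interior point whenever any estimator does.

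*Keywords:* Additive approximation; bias correction; misspecification; parametric help; smooth backfitting; splines

## 1. Introduction

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$ and $d$ is fixed. We study the estimation of $m$ in the decomposition
$$
Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=\sum_{j=1}^d m_j(x_j),\qquad \mathrm E(\varepsilon\mid X_j)=0,\quad 1\le j\le d. \tag{1.1}
$$
The conditions on $\varepsilon$ say only that $m(\mathbf X)$ is the additive function closest to $Y$ in mean square. The *additive model* is the special case $\mathrm E(\varepsilon\mid\mathbf X)=0$. In that model, local linear smooth backfitting (SBF) with bandwidth $h$ estimates each component with the bias and variance of a univariate smoother (Mammen, Linton and Nielsen, 1999; Jeon et al., 2022). For SBF as an estimator of an additive approximation, see Lu et al. (2007).

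Building on Lee et al. (2020), Hong, Lee and Park (2023), henceforth HLP, apply SBF to $Y-\hat g(\mathbf X)$ and add $\hat g$ back. Here $\hat g$ is fitted from the family $\{\sum_j\theta_jg_j(x_j)\}$. They prove that this keeps the first-order variance and gives the smallest mean squared leading bias available in the family. They assume the additive model, fixed twice continuously differentiable $g_j$, and $h\asymp n^{-1/5}$. In general a bias of order $h^2$ remains, and the sum and its components need different choices of $\hat g$. Their Section 6 leaves the non-additive case open and suggests that a larger bandwidth might be needed there to fit $\hat g$.

Our approach is to compare SBF with its population version at the same bandwidth, so that no Taylor expansion is needed. The help is then a least squares regression on backfitting residuals, and its cost is governed by a leverage. Theorem 1 gives the resulting expansion under (1.1) for any linear space of bounded additive functions that has dimension $O(1/h)$ and satisfies bounds on the leverage and the approximation error. It covers two ways of fitting $\hat g$: the criterion of HLP, and the smoothed criterion that defines SBF itself.

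Under the design, kernel, bandwidth and moment conditions of Section 2.2, we obtain the following consequences.

1. For twice continuously differentiable $m_j$ and $g_j$, Theorems 3 and 4 of HLP hold without additivity, for their own estimator and with no second bandwidth (Theorem 2).
2. Suppose that the $m_j$ are twice continuously differentiable and $\log n=O(nh^4)$. With the smoothed criterion and splines on $J\le 1/(4h)$ cells,
$$
\hat m(\mathbf x)-m(\mathbf x)=\sum_{j=1}^d\tilde m_{\varepsilon,j}(x_j)+O_p\big(h^2a_J+\sqrt{J/n}\big)\tag{1.2}
$$
at every point of the closed cube (Theorem 3). Here $\tilde m_{\varepsilon,j}$ is the univariate local linear smooth of the errors, and $a_J$ is the error in approximating the $m_j''$ by piecewise polynomials. Since $a_J\to0$ as $J\to\infty$, the bias constant of HLP is replaced by zero. The same fit serves all components.
3. If $Jh\to0$, the components may also have a jump, kink or cusp of known location and exponent. After the corresponding functions are added to the help, (1.2) holds in $L_2$ and at fixed points away from the singularities (Corollary 4).
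4. In the Gaussian additive model, the condition $Jh\to0$ is necessary for the remainder in (1.2) to be negligible. Moreover, no estimator attains the centered limit law over a smoothness class for larger bandwidths than ours (Theorem 4).

The closest later work that we know is Kim and Choi (2026). They remove the leading SBF bias by regressing estimates on larger auxiliary bandwidths $b\gg h$, and they construct confidence bands. They assume the additive model and continuously differentiable design densities. Their Theorem 2.1 gives a bias $o_p(h^2)$ on $[2b,1-2b]$ and $O_p(h^2)$ elsewhere, and their limit law requires $h=o(n^{-1/7})$. Expansion (1.2) needs neither of these two assumptions, includes the boundary, and exploits any degree of smoothness. On the other hand, they allow unequal and smaller bandwidths, which we do not.

For one covariate, zero asymptotic bias with unchanged variance was obtained from an oversmoothed pilot by Hengartner et al. (2009). Earlier parametric guides include Hjort and Glad (1995) and Glad (1998). The convergence rates implied by (1.2) are not new, since regression splines (Stone, 1985) and higher-order SBF (Jeon et al., 2022) are known to exploit higher smoothness. Our contribution is the expansion, which retains the stochastic term of the local linear estimator.

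Several of our tools are borrowed. The view of SBF as a projection of the data is developed by Hiabu, Mammen and Meyer (2022). Integrated local sums of squares appear in Huang and Chen (2008) and, for partially linear models, in Huang and Davidson (2010). Leverage conditions and sup-norm stability are standard in series regression (Huang, 2003; Belloni et al., 2015). Eubank and Speckman (1994) treat a jump as a parametric term beside a smoother.

Section 2 introduces SBF and its population version. Section 3 states the general expansion, Section 4 applies it, and Section 5 lists its limitations. The proofs are in the Appendix.

## 2. Sample and population smooth backfitting

We write $\mathbb P_n$ for the sample average and $|\cdot|$ for the Euclidean or Frobenius norm. Positive constants $c,C$ do not depend on $n$ and may change from line to line. For a nonrandom additive function $\eta=\sum_j\eta_j$, we put $\eta_j^c=\eta_j-\mathrm E\eta_j(X_j)$.

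### 2.1. The local linear fit

Given a kernel $K$, let $\mu_l=\int t^lK(t)\,dt$ and $\mathbf e=(1,0)^\top$. For $u,x\in[0,1]$ define
$$
K_h(u,x)=\frac{K((u-x)/h)}{\int_0^1K((t-x)/h)\,dt},\qquad
\mathbf v(x,u)=\Big(1,\frac{x-u}h\Big)^\top,\qquad \mathbf k(x,u)=\mathbf v(x,u)K_h(u,x),
$$
and let $K_h(\mathbf u,\mathbf x)=\prod_jK_h(u_j,x_j)$. For a tuple $\mathbf f$ of functions $\mathbf f_j:[0,1]\to\mathbb R^2$, put
$$
\mathbf f[\mathbf x,\mathbf u]=\sum_{j=1}^d\mathbf f_j(u_j)^\top\mathbf v(x_j,u_j).
$$
The SBF fit $\hat{\mathbf f}_W$ of a response $W$ is the continuous minimizer of
$$
\mathbb P_n\int\big(W-\mathbf f[\mathbf X,\mathbf u]\big)^2K_h(\mathbf u,\mathbf X)\,d\mathbf u \tag{2.1}
$$
subject to $\int\mathbf e^\top\mathbf f_j=0$ for $j\ge2$. This constraint only distributes constants among the components. The SBF estimator is $\hat m_W(\mathbf x)=\hat{\mathbf f}_W[\mathbf x,\mathbf x]$, and the normal equations of (2.1) are equations (2.4) of HLP.

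Replacing $\mathbb P_n$ by $\mathrm E$ in (2.1) defines the population fit $\mathbf f_W$. The two residuals are
$$
\hat r_W(\mathbf u)=W-\hat{\mathbf f}_W[\mathbf X,\mathbf u],\qquad r_W(\mathbf u)=W-\mathbf f_W[\mathbf X,\mathbf u].
$$
When $W=\eta(\mathbf X)$, we use the subscript $\eta$ and write $r_\eta(\mathbf x,\mathbf u)=\eta(\mathbf x)-\mathbf f_\eta[\mathbf x,\mathbf u]$. The norm $\|r_\eta\|_\infty$ is the supremum over the strip $\max_j|x_j-u_j|\le h$. The *smoothing bias* at $\eta$ is $b_\eta(\mathbf x)=-r_\eta(\mathbf x,\mathbf x)$.

Finally, let $\hat{\mathbf M}_{jj}(u)=\mathbb P_n\{\mathbf k(X_j,u)\mathbf v(X_j,u)^\top\}$. The univariate local linear smooth of $W$ on $X_j$ is
$$
\tilde m_{W,j}(u)=\mathbf e^\top\hat{\mathbf M}_{jj}(u)^{-1}\mathbb P_n\{\mathbf k(X_j,u)W\}.
$$

### 2.2. Assumptions and basic properties

We work under (1.1) and the following conditions.

- **(A1)** The density $p$ of $\mathbf X$ lies between two positive constants on $[0,1]^d$, and its marginals $p_j$ are continuous on $[0,1]$.
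- **(A2)** $K$ is an even Lipschitz probability density on $\mathbb R$ that is zero outside $[-1,1]$.
- **(A3)** $h\to0$ and $nh^3/\log n\to\infty$.
- **(A4)** The functions $m$ and $\mathrm E(\varepsilon^2\mid\mathbf X=\cdot)$ are bounded, and $\mathrm E|\varepsilon|^\alpha<\infty$ for some $\alpha>2$.

For limit laws we use a stronger form of (A4).

- **(A4′)** In addition to (A4), each $\mathrm E(|\varepsilon|^\alpha\mid X_j=\cdot)$ is bounded and each $\mathrm E(\varepsilon^2\mid X_j=\cdot)$ is continuous.

Let $\kappa(u)$ be the value at $u$ of the least squares line fitted to $x\mapsto(x-u)^2/h^2$ on $[0,1]$ with weight $K_h(u,x)$. The function $\kappa$ is bounded and equals $\mu_2$ on $[2h,1-2h]$.

**Proposition 1.** *Assume (A1)–(A3). For square integrable $W$, the fit $\mathbf f_W$ exists for large $n$, is unique and is linear in $W$. The same holds for $\hat{\mathbf f}_W$ on an event that does not depend on $W$ and has probability tending to one. If $\eta$ is additive with Lipschitz derivatives $\eta_j'$, then $\|r_\eta\|_\infty\le Ch^2\max_j\|\eta_j''\|_\infty$. For fixed $\eta_j\in C^2[0,1]$, uniformly on $[0,1]^d$,*
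$$
b_\eta(\mathbf x)=\frac{h^2}2\sum_j\kappa(x_j)\eta_j''(x_j)+o(h^2).
$$

**Proposition 2.** *Assume (A1)–(A3) and (A4′), and fix $\mathbf x\in(0,1)^d$. The variables $\sqrt{nh}\,\tilde m_{\varepsilon,j}(x_j)$, $1\le j\le d$, converge jointly in law to independent centered normal variables with variances*
$$
\sigma_j^2(x_j)=\frac{\mathrm E(\varepsilon^2\mid X_j=x_j)}{p_j(x_j)}\int K^2 .
$$

We write $\sigma^2(\mathbf x)=\sum_j\sigma_j^2(x_j)$.

## 3. Help from a general linear space

### 3.1. The estimator

We consider two choices of a probability measure $\nu=\nu(d\mathbf u\mid\mathbf X)$:

- **(P)** the point mass at $\mathbf X$;
- **(S)** the measure $K_h(\mathbf u,\mathbf X)\,d\mathbf u$.

Define $\hat Q(W)=\mathbb P_n\int\hat r_W^2\,d\nu$ and $Q(W)=\mathrm E\int r_W^2\,d\nu$, and let $Q(\cdot,\cdot)$ be the associated bilinear form. Let $\mathcal G=\mathcal G_n$ be a nonrandom linear space of bounded additive functions, of dimension $D\ge1$, on which $Q$ is positive definite. Affine functions are left out of $\mathcal G$ because SBF reproduces them. The helped estimator is
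$$
\hat g=\operatorname*{argmin}_{g\in\mathcal G}\hat Q\big(Y-g(\mathbf X)\big),\qquad \hat m=\hat g+\hat m_{Y-\hat g(\mathbf X)}. \tag{3.1}
$$
We estimate $m_j^c$ by $\hat m_j^c=\hat m_j-\mathbb P_n\hat m_j(X_j)$, where $\hat m=\sum_j\hat m_j$ is any additive decomposition.

Choice (P) is the profile criterion (4.3) of HLP. Choice (S) minimizes the smoothed sum of squares (2.1), with $W=Y-g(\mathbf X)$, jointly over $g$ and $\mathbf f$. In both cases the computation consists of $D+1$ SBF fits and one linear system of order $D$.

### 3.2. The main expansion

The ideal help, its bias and its approximation error are
$$
g^*=\operatorname*{argmin}_{g\in\mathcal G}Q(m-g),\qquad b=b_{m-g^*},\qquad \rho=\|r_{m-g^*}\|_\infty .
$$
Let $\phi_1,\dots,\phi_D$ be a $Q$-orthonormal basis of $\mathcal G$. We define the global and local leverages by
$$
\Lambda=\Big\|\sum_lr_{\phi_l}^2\Big\|_\infty=\sup_{g\in\mathcal G\setminus\{0\}}\frac{\|r_g\|_\infty^2}{Q(g)},\qquad
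\lambda(\mathbf x)=1+\sum_l\Big\{b_{\phi_l}(\mathbf x)^2+\sum_jb^c_{\phi_l,j}(x_j)^2\Big\}.
$$
They do not depend on the basis, and they satisfy $D\le\Lambda$ and $\lambda\le C\Lambda$. Our condition on the help is as follows.

- **(A5)** $Dh=O(1)$, $\ \Lambda\log n=O(nh^3)$ and $\Lambda\rho^2=O(1)$.

Define the remainders $R_0,\dots,R_d$ by
$$
\begin{aligned}
\hat m(\mathbf x)-m(\mathbf x)&=\sum_j\tilde m_{\varepsilon,j}(x_j)+b(\mathbf x)+R_0(\mathbf x),\\
\hat m_j^c(x_j)-m_j^c(x_j)&=\tilde m_{\varepsilon,j}(x_j)+b_j^c(x_j)+R_j(x_j),
\end{aligned}\tag{3.2}
$$
and put $R(\mathbf x)=|R_0(\mathbf x)|+\sum_{j=1}^d|R_j(x_j)|$.

**Theorem 1.** *Assume (A1)–(A5), and use either criterion. With probability tending to one, $\hat g$ is unique. Moreover:*

(i) *$Q(\hat g-g^*)=O_p(D/n)$, where $\hat g$ is held fixed in evaluating $Q$.*

(ii) *For every nonrandom sequence $\mathbf x=\mathbf x_n\in[0,1]^d$,*
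$$
R(\mathbf x)=O_p\Big(\sqrt{\frac{\lambda(\mathbf x)}n}+\frac\rho{\sqrt{nh}}\Big),\qquad\text{and}\qquad
\|R\|_2=O_p\Big(\sqrt{\frac{\mathrm E\lambda(\mathbf X)}n}+\frac\rho{\sqrt{nh}}\Big).
$$

(iii) $\displaystyle\sup_{\mathbf x\in[0,1]^d}R(\mathbf x)=O_p\Big(\sqrt{\frac{\Lambda D}n}+\rho\sqrt{\frac{\log n}{nh}}+\frac{h^{-1/\alpha}}{\sqrt n}\Big).$

No derivative of $m$ or of a member of $\mathcal G$ appears in the theorem. Combining part (ii) with Proposition 2 gives a limit law.

**Corollary 1.** *Assume the conditions of Theorem 1 and (A4′), and fix $\mathbf x\in(0,1)^d$. If $\rho\to0$ and $h\lambda(\mathbf x)\to0$, then $\sqrt{nh}\,(\hat m-m-b)(\mathbf x)$ converges in law to $N(0,\sigma^2(\mathbf x))$. The variables $\sqrt{nh}\,(\hat m_j^c-m_j^c-b_j^c)(x_j)$ converge jointly to independent $N(0,\sigma_j^2(x_j))$ variables.*

At the usual bandwidth, the conditions can be stated without reference to $g^*$.

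**Corollary 2.** *Assume (A1), (A2), (A4) and $h\asymp n^{-1/5}$, and use (P). Suppose that $D=o(n^{1/5})$ and $\Lambda=O(n^{2/5}/\log n)$. Suppose also that, for some $g_n\in\mathcal G_n$, the components of $m-g_n$ have derivatives with bounded Lipschitz constants. Then*
$$
\|R\|_2=o_p(n^{-2/5}),\qquad \mathrm E\,b(\mathbf X)^2=\min_{g\in\mathcal G}\mathrm E\,b_{m-g}(\mathbf X)^2 .
$$

Thus the estimator has the least mean squared bias available in $\mathcal G$, and estimating the help has no first-order effect in $L_2$.

## 4. Fixed and growing families

### 4.1. Fixed families without additivity

Fix $g_1,\dots,g_d\in C^2[0,1]$ and write $\mathbf g''(\mathbf x)=(g_1''(x_1),\dots,g_d''(x_d))^\top$.

**Theorem 2.** *Assume (A1)–(A4) and $m_j\in C^2[0,1]$ for all $j$.*

(a) *Use (P) with $\mathcal G=\{\sum_j\theta_jg_j(x_j)\}$. Suppose that $\mathrm E(\mathbf g''\mathbf g''^\top)(\mathbf X)$ is invertible, and let $\boldsymbol\theta_0$ minimize $\mathrm E\{\sum_j(m_j''-\theta_jg_j'')(X_j)\}^2$. Then, uniformly on $[0,1]^d$,*
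$$
\hat m(\mathbf x)-m(\mathbf x)=\sum_j\tilde m_{\varepsilon,j}(x_j)+\frac{h^2}2\sum_j\kappa(x_j)(m_j''-\theta_{0j}g_j'')(x_j)+o_p\big(h^2+(nh)^{-1/2}\big).
$$
*If $nh^4\to\infty$, the coefficient vector of $\hat g$ converges to $\boldsymbol\theta_0$ in probability.*

(b) *Use (S) with $\mathcal G=\operatorname{span}\{g_j(x_j),x_j^2:1\le j\le d\}$, and suppose that $\operatorname{Var}g_j''(X_j)>0$ for all $j$. Let $B_j(X_j)$ be the residual of the population linear regression of $m_j''(X_j)$ on $1$ and $g_j''(X_j)$. Then, uniformly on $[0,1]$,*
$$
\hat m_j^c(x_j)-m_j^c(x_j)=\tilde m_{\varepsilon,j}(x_j)+\frac{h^2}2\kappa(x_j)B_j(x_j)+o_p\big(h^2+(nh)^{-1/2}\big).
$$

For $h\asymp n^{-1/5}$, part (a) and Proposition 2 give Theorems 3 and 4 of HLP under (1.1) alone. The bias function in their Theorem 6 is $B_j+\mathrm Em_j''(X_j)$. Part (b) lowers its mean square by $\{\mathrm Em_j''(X_j)\}^2$, a gain that comes from the different centering.

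### 4.2. Removing the bias

Fix an integer $q\ge0$ and split $[0,1]$ into $J=J_n$ equal cells. Let $\mathcal P_J$ consist of the functions that are polynomials of degree at most $q$ on each cell, with no continuity imposed. Put
$$
\mathcal S_J=\Big\{x\mapsto\int_0^x(x-t)\pi(t)\,dt:\pi\in\mathcal P_J\Big\},\qquad
a_J=\max_j\min_{\pi\in\mathcal P_J}\|m_j''-\pi\|_\infty .
$$
For $q=0$, the members of $\mathcal S_J$ are quadratic splines. The *spline-helped estimator* is (3.1) with criterion (S) and $\mathcal G=\{\sum_jg_j(x_j):g_j\in\mathcal S_J\}$. Let $R^\circ$ be defined as $R$, but with the bias terms $b$ and $b_j^c$ deleted from (3.2).

**Theorem 3.** *Assume (A1)–(A4), $m_j\in C^2[0,1]$ for all $j$, $Jh\le1/4$ and $J\log n=O(nh^3)$. For the spline-helped estimator, $\Lambda\le CJ$ and $\rho\le Ch^2a_J$. For every nonrandom sequence $\mathbf x_n\in[0,1]^d$,*
$$
R^\circ(\mathbf x_n)+\|R^\circ\|_2=O_p\big(h^2a_J+\sqrt{J/n}\big). \tag{4.1}
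$$
*If also $J\log n=O(n^{1-2/\alpha})$, then*
$$
\sup_{\mathbf x\in[0,1]^d}R^\circ(\mathbf x)=O_p\big(h^2a_J+\sqrt{J\log n/n}+n^{-1/2}h^{-1/\alpha}\big). \tag{4.2}
$$

Uniform continuity of the $m_j''$ gives $a_J\to0$ as $J\to\infty$. The next statement therefore follows from Theorem 3 and Proposition 2.

**Corollary 3.** *Assume (A1), (A2), (A4′), $m_j\in C^2[0,1]$ for all $j$, and $h\asymp n^{-1/5}$. Let $J\to\infty$ and $Jh\to0$. For each $\mathbf x\in(0,1)^d$, the spline-helped estimator satisfies*
$$
\sqrt{nh}\,(\hat m-m)(\mathbf x)\xrightarrow{d}N\big(0,\sigma^2(\mathbf x)\big),\qquad
\sqrt{nh}\,\big((\hat m_j^c-m_j^c)(x_j)\big)_{j=1}^d\xrightarrow{d}N\big(\mathbf 0,\operatorname{diag}\sigma_j^2(x_j)\big).
$$
*If $\alpha\ge5/2$ and $Jh\log n\to0$, then $\sup_{[0,1]^d}R^\circ=o_p(n^{-2/5})$.*

These are the limit laws of Theorems 4 and 6 of HLP, with the same variances and with mean zero.

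Theorem 1 also accommodates components that are not differentiable. Below, $(x-t)_+^0$ is the indicator of $x>t$.

**Corollary 4.** *Assume (A1)–(A4), $\log n=O(nh^4)$ and $Jh\to0$. Suppose that $m_j(x)=\eta_j(x)+c_j(x-t_j)_+^{\gamma_j}$, where $\eta_j\in C^2[0,1]$ and $c_j\in\mathbb R$ are unknown, while $t_j\in(0,1)$ and $\gamma_j\in[0,1]$ are known. Use (S), and add the functions $(x_j-t_j)_+^{\gamma_j}$ to the spline space. Then (4.1) holds, with $a_J$ computed from the $\eta_j$, at every fixed $\mathbf x$ such that $x_j\ne t_j$ for all $j$.*

### 4.3. Sharpness

Let $\mathcal F_2$ be the class of additive functions with components in $C^2[0,1]$. For $s>2$, let $\mathcal F_s$ be the class whose components have a derivative of order $k=\lceil s\rceil-1$ that is Hölder continuous with exponent $s-k$.

**Theorem 4.** *Assume (A1), (A2), $h\to0$ and $\log n=O(nh^4)$. Let $\varepsilon$ be standard normal and independent of $\mathbf X$, and fix $\mathbf x\in(0,1)^d$.*

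(a) *Let $m=0$ and $Jh\le1/4$. The spline-helped estimator satisfies $\hat m(\mathbf x)=\sum_j\tilde m_{\varepsilon,j}(x_j)+o_p((nh)^{-1/2})$ if and only if $Jh\to0$.*

(b) *For $s\ge2$, the following are equivalent.*

1. *$nh^5=O(1)$ in the case $s=2$, and $nh^{2s+1}\to0$ in the case $s>2$.*
2. *For some $q$ and $(J_n)$, the spline-helped estimator satisfies $\sqrt{nh}\,(\hat m-m)(\mathbf x)\xrightarrow{d}N(0,\sigma^2(\mathbf x))$ for every $m\in\mathcal F_s$.*
3. *Some sequence of estimators $T_n$ satisfies $\sqrt{nh}\,\{T_n-m(\mathbf x)\}\xrightarrow{d}N(0,\sigma^2(\mathbf x))$ for every $m\in\mathcal F_s$.*

The last statement requires no uniformity in $m$. The obstruction is related to the nonexistence of locally uniform limit laws at optimal rates (Pfanzagl, 2000) and to the fixed-parameter analysis of Brown, Low and Zhao (1997).

## 5. Concluding remarks

The results concern a common nonrandom bandwidth and a nonrandom linear help space. They do not cover data-driven choices of $h$ and $J$, or singularities at unknown locations. We do not claim that (A5) is necessary. For $C^2$ components, the speed at which $a_J$ tends to zero depends on $m$, so Corollary 3 is not a uniform statement over a $C^2$ ball. The comparisons are asymptotic, and we have not studied finite-sample performance.

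## Appendix A: Proofs for Section 3

We use the notation and the three lemmas of Appendix C, which does not depend on Appendices A and B.

### A.1. Proof of Theorem 1

Put $W=Y-g^*(\mathbf X)$, $\boldsymbol\phi=(\phi_1,\dots,\phi_D)^\top$ and $\mathbf b=b_{\boldsymbol\phi}$. By (1.1), $\mathrm E\{\mathbf k(X_j,u)\varepsilon\}=0$ for all $j$ and $u$. Hence $\mathbf f_\varepsilon=0$ and $r_W=\varepsilon+r_{m-g^*}$.

For either criterion, $\int r_{\boldsymbol\phi}\,d\nu$ is an additive function of $\mathbf X$, so it is orthogonal to $\varepsilon$. The definition of $g^*$ then gives
$$
\mathrm E\int r_{\boldsymbol\phi}\,r_W\,d\nu=\mathbf 0. \tag{A.1}
$$
Since $\Lambda\ge1$, we have $\rho=O(1)$. Lemma 3 thus applies to $W$ with $\varsigma=O(1)$, and to $\boldsymbol\phi(\mathbf X)$ with $\varsigma^2=\Lambda$. By (A5),
$$
\frac{\Lambda D}n+\frac{\Lambda\log n}{nh}=O(h^2),\qquad \frac{\sqrt\Lambda}{nh}+\delta_n\sqrt{\frac\Lambda{nh}}=O(n^{-1/2}). \tag{A.2}
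$$
Write $\hat g=g^*+\hat{\boldsymbol\beta}^\top\boldsymbol\phi$. The normal equations of (3.1) are $\hat{\boldsymbol\Gamma}\hat{\boldsymbol\beta}=\hat{\boldsymbol\zeta}$, where
$$
\hat{\boldsymbol\Gamma}=\mathbb P_n\int\hat r_{\boldsymbol\phi}\hat r_{\boldsymbol\phi}^\top\,d\nu,\qquad
\hat{\boldsymbol\zeta}=\mathbb P_n\int\hat r_{\boldsymbol\phi}\hat r_W\,d\nu .
$$

*Step 1: the Gram matrix.* The matrix $\boldsymbol\Gamma_0=\mathbb P_n\int r_{\boldsymbol\phi}r_{\boldsymbol\phi}^\top d\nu$ has mean $\mathbf I$, and
$$
\mathrm E|\boldsymbol\Gamma_0-\mathbf I|^2\le n^{-1}\mathrm E\Big(\int|r_{\boldsymbol\phi}|^2d\nu\Big)^2\le\Lambda D/n=O(h^2).
$$
By (C.5) and Lemma 3(a), $\mathbb P_n\int|\hat r_{\boldsymbol\phi}-r_{\boldsymbol\phi}|^2d\nu=O_p(h^2)$. The Cauchy–Schwarz inequality, applied to each quadratic form, yields
$$
\|\hat{\boldsymbol\Gamma}-\mathbf I\|_{\rm op}=O_p(h). \tag{A.3}
$$
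In particular, $\hat g$ is unique with probability tending to one.

*Step 2: the score.* We show that there is a random vector $\boldsymbol\zeta$ with
$$
|\hat{\boldsymbol\zeta}-\boldsymbol\zeta|=O_p(n^{-1/2}),\qquad \mathrm E(\mathbf a^\top\boldsymbol\zeta)^2\le C|\mathbf a|^2/n\quad\text{for all }\mathbf a\in\mathbb R^D. \tag{A.4}
$$
Expand $\hat{\boldsymbol\zeta}=T_0-T_1-T_2+T_3$, where
$$
\begin{aligned}
T_0&=\mathbb P_n\int r_{\boldsymbol\phi}r_W\,d\nu,& T_1&=\mathbb P_n\int r_{\boldsymbol\phi}\,\Delta_W[\mathbf X,\mathbf u]\,d\nu,\\
T_2&=\mathbb P_n\int\Delta_{\boldsymbol\phi}[\mathbf X,\mathbf u]\,r_W\,d\nu,& T_3&=\mathbb P_n\int\Delta_{\boldsymbol\phi}[\mathbf X,\mathbf u]\,\Delta_W[\mathbf X,\mathbf u]\,d\nu .
\end{aligned}
$$
By (A.1), $T_0$ is centered, and
$$
\mathrm E(\mathbf a^\top T_0)^2\le n^{-1}\mathrm E\Big\{H_W^2\int(\mathbf a^\top r_{\boldsymbol\phi})^2d\nu\Big\}\le C|\mathbf a|^2/n .
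$$
By (C.5) and Lemma 3(a), $|T_3|=O_p(\sqrt\Lambda/(nh))=O_p(n^{-1/2})$.

Under (S), the definition of $\xi$ gives
$$
T_1=\sum_j\int\xi_{\boldsymbol\phi,j}^\top\Delta_{W,j},\qquad T_2=\sum_j\int\Delta_{\boldsymbol\phi,j}^\top\xi_{W,j}.
$$
Both are $O_p(\sqrt\Lambda/(nh))$ by Lemma 3(a). So (A.4) holds with $\boldsymbol\zeta=T_0$.

Under (P),
$$
T_1=-\mathbb P_n\{\mathbf b(\mathbf X)\Delta_W[\mathbf X,\mathbf X]\},\qquad T_2=\mathbb P_n\{(\varepsilon-b(\mathbf X))\Delta_{\boldsymbol\phi}[\mathbf X,\mathbf X]\}.
$$
Let $T_1'$ and $T_2'$ result from replacing each $\Delta$ by $\mathcal M^{-1}\xi$. By Lemma 3(a), both replacement errors are $O_p(\delta_n\sqrt{\Lambda/(nh)})=O_p(n^{-1/2})$.

Apply Lemma 3(b) with $A=\mathbf a^\top\mathbf b(\mathbf X)$, for which $\mathrm EA^2=|\mathbf a|^2$. It gives $\mathrm E(\mathbf a^\top T_1')^2\le C|\mathbf a|^2/n$. Next apply it to the response $\boldsymbol\phi(\mathbf X)$ with $A=\varepsilon-b(\mathbf X)$. By (1.1), $|\mathrm E(A\mid X_j)|\le\rho$, and therefore
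$$
\mathrm E|T_2'|^2\le C\Lambda\{\rho^2/n+(nh)^{-2}\}\le C/n .
$$
So (A.4) holds with $\boldsymbol\zeta=T_0-T_1'$.

It follows from (A.4) that $|\hat{\boldsymbol\zeta}|=O_p(\sqrt{D/n})$. Using (A.3) and $h\sqrt D=O(1)$, we obtain
$$
|\hat{\boldsymbol\beta}|=O_p(\sqrt{D/n}),\qquad|\hat{\boldsymbol\beta}-\boldsymbol\zeta|=O_p(n^{-1/2}). \tag{A.5}
$$
This proves (i).

*Step 3: the sum.* Linearity gives the identity
$$
\hat m(\mathbf x)-m(\mathbf x)=b(\mathbf x)+\Delta_W[\mathbf x,\mathbf x]-\hat{\boldsymbol\beta}^\top\mathbf b(\mathbf x)-\hat{\boldsymbol\beta}^\top\Delta_{\boldsymbol\phi}[\mathbf x,\mathbf x]. \tag{A.6}
$$
Apply Lemma 3(c) to each $\phi_l$ and take a union bound. With Lemma 1 and (A.2), this gives
$$
\|\Delta_{\boldsymbol\phi}\|_\infty=O_p\big(\sqrt{D\Lambda\log n/(nh)}\big)=O_p(\sqrt h).
$$
The last term of (A.6) is therefore $O_p(n^{-1/2})$ uniformly.

By (A.4) and (A.5), the term $\hat{\boldsymbol\beta}^\top\mathbf b$ is $O_p(\sqrt{\lambda(\mathbf x)/n})$ at $\mathbf x$. It is $O_p(\sqrt{\mathrm E\lambda(\mathbf X)/n})$ in $L_2$ and $O_p(\sqrt{\Lambda D/n})$ uniformly.

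For the second term of (A.6), use Lemma 3(d) and
$$
\mathbf e^\top\hat{\mathbf M}_{jj}^{-1}\xi_{W,j}=\tilde m_{\varepsilon,j}+\mathbf e^\top\hat{\mathbf M}_{jj}^{-1}\xi_{m-g^*,j}.
$$
By Lemma 3(a) and (c), the last summand is $O_p(\rho/\sqrt{nh})$ pointwise and in $L_2$, and $O_p(\rho\sqrt{\log n/(nh)})$ uniformly. This proves (ii) and (iii) for $R_0$.

*Step 4: the components.* Both sides of (A.6) are additive. Hence, up to a constant, $\hat m_j-m_j^c$ equals
$$
V_j=b_j^c+\mathbf e^\top\Delta_{W,j}-\hat{\boldsymbol\beta}^\top\mathbf b_j^c-\hat{\boldsymbol\beta}^\top\Delta_{\boldsymbol\phi,j}^\top\mathbf e,
$$
and $\hat m_j^c-m_j^c=V_j-\mathbb P_n(V_j+m_j^c)(X_j)$. Step 3 applies to $V_j$ term by term.

It remains to show that the sample average is $O_p(n^{-1/2})$. This is clear for the bounded centered functions $m_j^c$ and $b_j^c$. For $\mathbf e^\top\Delta_{W,j}$, it follows from Lemma 3(a) and from Lemma 3(b) with $A=1$. The third term of $V_j$ contributes at most $|\hat{\boldsymbol\beta}|\,|\mathbb P_n\mathbf b_j^c|=O_p(\sqrt{\Lambda D}/n)=o_p(n^{-1/2})$. The fourth was bounded uniformly in Step 3. ∎

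For later use, we record that Steps 3 and 4 also give
$$
\sup R\le C\sup_{\mathbf x}|\boldsymbol\zeta^\top\mathbf b(\mathbf x)|+O_p\Big(\sqrt{\frac\Lambda n}+\rho\sqrt{\frac{\log n}{nh}}+\frac{h^{-1/\alpha}}{\sqrt n}\Big). \tag{A.7}
$$
Here we used that $\|\eta_j^c\|_\infty\le2\|\eta\|_\infty$ for additive $\eta$.

### A.2. Proof of Corollary 2

The function $g^*-g_n$ is the $Q$-projection of $m-g_n$ on $\mathcal G$, so $Q(g^*-g_n)\le\|r_{m-g_n}\|_\infty^2$. By Proposition 1,
$$
\rho\le(1+\sqrt\Lambda)\|r_{m-g_n}\|_\infty\le C\sqrt\Lambda\,h^2 .
$$
Thus (A5) holds and $\rho\to0$. Under (P) we have $Q(\eta)=\mathrm Eb_\eta(\mathbf X)^2$. This gives the formula for the bias, and also $\mathrm E|\mathbf b(\mathbf X)|^2=D$. By (C.1), $\mathrm E\lambda(\mathbf X)\le CD$. Theorem 1(ii) completes the proof. ∎

## Appendix B: Proofs for Section 4

### B.1. Proof of Theorem 2

For a fixed additive $\eta$ with $C^2$ components, (C.4) and the bound $\|r_\eta\|_\infty=O(h^2)$ give
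$$
\frac{4Q(\eta)}{h^4}\to
\begin{cases}\mu_2^2\,\mathrm E\{\sum_j\eta_j''(X_j)\}^2&\text{under (P)},\\[2pt]
(\mu_4-\mu_2^2)\sum_j\mathrm E\,\eta_j''(X_j)^2&\text{under (S)}.\end{cases}
$$
The cross terms vanish under (S) because, given $\mathbf X\in[3h,1-3h]^d$, the variables $(X_j-U_j)/h$ are independent with density $K$.

By polarization, the bilinear forms converge on the span of $m$ and $\mathcal G$. In both parts of the theorem, the limit form is positive definite on $\mathcal G$. Hence $\Lambda=O(1)$, the coefficients of $g^*$ converge to those of the minimizer of the limit form, and $\rho=O(h^2)$. So (A5) holds, and Theorem 1(iii) gives $\sup R=o_p(h^2+(nh)^{-1/2})$.

In (a), the limiting coefficient vector is $\boldsymbol\theta_0$, and Proposition 1 identifies $b$. By Theorem 1(i), the coefficients of $\hat g-g^*$ are $O_p(n^{-1/2}h^{-2})$, which proves consistency.

In (b), $(m_j-g_j^*)''\to B_j$ uniformly. Since $\mathrm EB_j(X_j)=0$, we have $\mathrm E\{\kappa(X_j)B_j(X_j)\}=O(h)$. Proposition 1 then gives $b_j^c=h^2\kappa B_j/2+o(h^2)$. ∎

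### B.2. Proof of Theorem 3

*Step 1: the leverage.* Let $g\in\mathcal S_J$, and let $u$ lie in the middle half of a cell. Since $Jh\le1/4$, the function $g$ is a polynomial of degree at most $q+2$ on $[u-h,u+h]$. On such polynomials, the functional $P\mapsto P''(0)$ is bounded in the $L_2(K)$ norm, and it vanishes on affine functions. Therefore
$$
\min_{\ell\text{ affine}}\mathrm E\{(g-\ell)^2(X_j)K_h(u,X_j)\}\ge ch^4g''(u)^2 .
$$
For polynomials of degree at most $q$, the $L_2$ norms on a cell and on its middle half are equivalent. Integrating over $u$, we obtain
$$
Q_j(g)\ge ch^4\|g''\|_2^2\ge cJ^{-1}h^4\|g''\|_\infty^2 . \tag{B.1}
$$
Lemma 2 and Proposition 1 now show that $Q$ is positive definite on $\mathcal G$ and that $\Lambda\le CJ$.

*Step 2: stability in one coordinate.* In $L_2(Z_j)$, let $\mathcal A_j$ be the space of functions $\mathbf f(u)^\top\mathbf v(x,u)$, and put $\mathcal V_j=\mathcal A_j+\mathcal S_J$. Then $\mathcal V_j$ is the orthogonal sum of $\mathcal A_j$ and $\{r_g^{(j)}:g\in\mathcal S_J\}$.

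Choose a basis $(g_{(l)})$ of $\mathcal S_J$, ordered by cells, such that each $h^2g_{(l)}''$ is a Legendre polynomial transplanted to one cell, with supremum one. Put $w_l=r^{(j)}_{g_{(l)}}$. By Lemma 2, $|w_l|\le C$, and $w_l(x,u)=0$ unless $u$ is within $h$ of the corresponding cell. So the matrix $\mathbf A=J\,(\mathrm Ew_lw_{l'})$ has bounded entries and a bounded number of nonzero diagonals. By (B.1), its eigenvalues lie in some interval $[c,C]$.

We use the decay argument for banded inverses (cf. Demko, 1977). In the series $\mathbf A^{-1}=C^{-1}\sum_{k\ge0}(\mathbf I-\mathbf A/C)^k$, the $k$th term has $O(k+1)$ nonzero diagonals and norm at most $(1-c/C)^k$. Hence the absolute row sums of $\mathbf A^{-1}$ are bounded.

The orthogonal projection of a bounded function $F$ on $\mathcal V_j$ is $\Pi_jF=\mathbf f^\top\mathbf v+\sum_l\theta_lw_l$, where
$$
\mathbf f(u)=\mathbf M_{jj}(u)^{-1}\mathrm E\{\mathbf k(X_j,u)F(X_j,u)\},\qquad\boldsymbol\theta=\mathbf A^{-1}(J\,\mathrm Ew_lF)_l .
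$$
Consequently,
$$
\operatorname*{ess\,sup}_u|\mathbf f(u)|+\max_l|\theta_l|\le C\|F\|_\infty . \tag{B.2}
$$
When $\mathbf f$ is continuous, this bounds $\Pi_jF$ by $C\|F\|_\infty$ on the whole strip $|x-u|\le h$.

*Step 3: the bias.* Choose $g^0\in\mathcal G$ so that $\eta=m-g^0$ has $\|\eta_j''\|_\infty\le a_J$ for all $j$. Put $S=\sum_jr_\eta^{(j)}$. By Lemma 2, $\|S\|_\infty\le Ch^2a_J$.

Under (S), $r_{m-g^*}$ is the residual of the orthogonal projection of $m$ on $\mathcal V=\sum_j\mathcal V_j$. Since $m-S\in\mathcal V$, the function $F=S-r_{m-g^*}$ is the projection of $S$ on $\mathcal V$. By construction, $F=\sum_jF_j$, where each $F_j\in\mathcal V_j$ has a continuous coefficient function. Moving constants, we may take $\mathrm EF_j=0$ for $j\ge2$.

Now (C.1) gives $\mathrm EF_j^2\le C\,\mathrm EF^2\le C\|S\|_\infty^2$. Orthogonality of $S-F$ to $\mathcal V_j$ gives
$$
F_j=\Pi_j\,\mathrm E\Big(S-\sum_{k\ne j}F_k\,\Big|\,Z_j\Big).
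$$
By the second part of (C.1), this conditional expectation is bounded by $C\|S\|_\infty$. It follows from (B.2) that $\|F_j\|_\infty\le C\|S\|_\infty$. Hence $\rho\le Ch^2a_J$.

Condition (A5) now holds, because $D=dJ(q+1)$. As $|b|\le\rho$, $|b_j^c|\le2\rho$ and $\lambda\le CJ$, Theorem 1(ii) gives (4.1).

*Step 4: uniformity.* By (A.7), it suffices to show that $\sup_{\mathbf x}|T_0^\top\mathbf b(\mathbf x)|=O_p(\sqrt{J\log n/n})$. For each $\mathbf x$, the variable $T_0^\top\mathbf b(\mathbf x)$ is an average of independent centered terms. These have variance at most $CJ$ and absolute value at most $CJ(1+|\varepsilon_i|)$.

Set a term to zero when $|\varepsilon_i|>n^{1/\alpha}$. With probability tending to one no term is changed, and the mean changes by $O(Jn^{1/\alpha-1})$. On any grid of polynomial size, Bernstein's inequality bounds the maximum by
$$
O_p\big(\sqrt{J\log n/n}+Jn^{1/\alpha-1}\log n\big)=O_p\big(\sqrt{J\log n/n}\big).
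$$
By Lemma 2 and (B.1), the suprema and Lipschitz constants of the $\phi_l$ grow at most polynomially in $n$. By (C.2) and (A2), the same is true of $\mathbf b$. A grid of polynomial size therefore suffices, and (4.2) follows. ∎

### B.3. Proof of Corollary 4

Put $\psi_j=h^{-\gamma_j-1/2}(x_j-t_j)_+^{\gamma_j}$. Lemma 2 shows that, for some $\omega>1$,
$$
|r^{(j)}_{\psi_j}(x,u)|\le Ch^{-1/2}(1+|u-t_j|/h)^{-\omega}. \tag{B.3}
$$
Indeed, take the zero line when $|u-t_j|\le2h$, and the tangent at $u$ otherwise. This gives the exponent $2-\gamma_j$ if $\gamma_j<1$. If $\gamma_j=1$, the residual is zero for $|u-t_j|>h$. Using Lemma 2 again, we get
$$
\|r_{\psi_j}-r^{(j)}_{\psi_j}\|_\infty+\mathrm E|r_{\psi_j}(\mathbf X,\mathbf U)|\le Ch^{1/2}. \tag{B.4}
$$
By rescaling, for large $n$,
$$
Q_j(\psi_j)\ge c\int_{-1}^1\min_{\ell\text{ affine}}\int\{z_+^{\gamma_j}-\ell(z)\}^2K(z-y)\,dz\,dy .
$$
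The right side is a positive constant, because for $y$ near zero the weight is positive on intervals on both sides of the origin. Thus $Q(\boldsymbol\theta^\top\boldsymbol\psi)\ge c|\boldsymbol\theta|^2$ by Lemma 2.

For an additive spline $g$, (B.4) and Step 1 of Section B.2 give $|Q(g,\boldsymbol\theta^\top\boldsymbol\psi)|\le C\sqrt{Jh}\,|\boldsymbol\theta|\,Q(g)^{1/2}$. Since $Jh\to0$, for large $n$ we have
$$
Q(g+\boldsymbol\theta^\top\boldsymbol\psi)\ge c\{Q(g)+|\boldsymbol\theta|^2\}. \tag{B.5}
$$
For the enlarged space, (B.3)–(B.5) imply
$$
\Lambda\le C/h,\qquad\lambda(\mathbf x)\le CJ+Ch^{-1}\sum_j(1+|x_j-t_j|/h)^{-2\omega}.
$$
Hence $\mathrm E\lambda(\mathbf X)=O(J)$, and $\lambda(\mathbf x)=O(J)$ at the stated points.

Let $g^\dagger$ minimize $Q(\eta-g)$ over the splines alone, where $\eta=\sum_j\eta_j$. Step 3 of Section B.2 gives $\|r_{\eta-g^\dagger}\|_\infty\le Ch^2a_J$. We have $m-g^*=\eta-g^\dagger-w$, where $w=g+\boldsymbol\theta^\top\boldsymbol\psi$ is the $Q$-projection of $\eta-g^\dagger$ on the enlarged space. By orthogonality, (B.4) and (B.5),
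$$
Q(w)=Q(\eta-g^\dagger,\boldsymbol\theta^\top\boldsymbol\psi)\le Ch^{5/2}a_J\,Q(w)^{1/2}.
$$
So $\|r_w\|_\infty\le\{\Lambda Q(w)\}^{1/2}\le Ch^2a_J$, and therefore $\rho\le Ch^2a_J$. Condition (A5) holds, and Theorem 1(ii) applies. ∎

### B.4. Proof of Theorem 4

*Part (a).* Sufficiency follows from (4.1). For necessity, suppose that the expansion holds while $Jh\to c_0>0$ along a subsequence. We work along that subsequence.

Expand $t\mapsto J^2(t-x_1)^2$ in quadratic B-splines with knots at the multiples of $1/J$. Keep only the terms whose supports meet $[x_1-h,x_1+h]$, and call their sum $S_n$. There are boundedly many such terms, and by scaling their coefficients are bounded. So $S_n$ is uniformly bounded, has support of length $O(h)$, and belongs to $\mathcal S_J$ for large $n$.

Let $L(W)$ be the value of $\hat m(\mathbf x)-\sum_j\tilde m_{W,j}(x_j)$ computed from the responses $W_i$. It is linear in $W$. Put $w=(nh)^{-1/2}$, so that $L(\varepsilon)=o_p(w)$ by hypothesis.

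The likelihood ratio of the regression function $wS_n$ to the zero function has second moment $[\mathrm E\exp\{w^2S_n(X_1)^2\}]^n=O(1)$. By contiguity, $L(\varepsilon+wS_n(X_1))=o_p(w)$. Linearity then gives $L(S_n(X_1))=o_p(1)$.

On the other hand, the helped estimator reproduces members of $\mathcal G$, and $S_n(x_1)=0$. The smooth $\tilde m_{S_n(X_1),1}(x_1)$ converges in probability to $c_0^2\mu_2$. For $j\ne1$ the smooth is $O_p(h)$, because $\mathrm E\{K_h(x_j,X_j)|S_n(X_1)|\}=O(h)$. So $L(S_n(X_1))\to-c_0^2\mu_2\ne0$ in probability, which is a contradiction.

*Part (b), 1 implies 2.* For $s=2$, take $J\to\infty$ with $Jh\to0$. For $s>2$, take $q=\lceil s\rceil-3$, so that $a_J=O(J^{2-s})$ by Taylor's theorem. Let $Jh\to0$ so slowly that $nh^{2s+1}(Jh)^{4-2s}\to0$. In both cases the bound in (4.1) is $o_p((nh)^{-1/2})$, and Proposition 2 applies. Clearly 2 implies 3.

*Part (b), 3 implies 1.* Suppose that 3 holds and 1 fails. There is a subsequence $(n_l)$, with bandwidths $h_l$, along which $w_l=(n_lh_l)^{-1/2}$ is $O(h_l^s)$ if $s>2$ and $o(h_l^2)$ if $s=2$. We may assume that $h_{l+1}\le h_l/4$.

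Let $\Psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and zero outside $[-1,1]$. Fix $\tau\in(0,1)$. For $\mathbf z\in\{0,1\}^{\mathbb N}$, put
$$
m_{\mathbf z}(\mathbf y)=\sum_lz_lw_l\,\Psi\Big(\frac{y_1-x_1}{\tau h_l}\Big).
$$
The series converges uniformly. The derivatives of its terms are supported on the disjoint sets $\tau h_l/2\le|y_1-x_1|\le\tau h_l$. For $i\ge1$ and $y_1\ne x_1$, the $i$th derivative is therefore $O(|y_1-x_1|^{s-i})$, with $o$ in place of $O$ as $y_1\to x_1$ when $s=2$. It follows that $m_{\mathbf z}\in\mathcal F_s$. For $s>2$, the Hölder bound is obtained by integrating the estimate for $i=\lceil s\rceil$.

Let $F_{l,\mathbf z}$ be the distribution function of $\{T_{n_l}-m_{\mathbf z}(\mathbf x)\}/w_l$ under $m_{\mathbf z}$. Let $\mathbf z^0$ and $\mathbf z^1$ be $\mathbf z$ with its $l$th entry set to $0$ and $1$. At sample size $n_l$, the two corresponding laws have Kullback–Leibler divergence at most $\tau\|p_1\|_\infty$. Their targets differ by $w_l$. Pinsker's inequality, applied to the event $\{T_{n_l}\le m_{\mathbf z^0}(\mathbf x)\}$, gives
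$$
F_{l,\mathbf z^0}(0)-F_{l,\mathbf z^1}(-1)\le(\tau\|p_1\|_\infty/2)^{1/2}. \tag{B.6}
$$

Now let the entries of $\mathbf z$ be independent fair coin tosses, and let $\Phi$ be the standard normal distribution function. By statement 3 and dominated convergence, $\mathrm E|F_{l,\mathbf z}(t)-\Phi(t/\sigma(\mathbf x))|\to0$ for each $t$. Conditioning on $z_l$ at most doubles this expectation, so the same holds for $\mathbf z^0$ and $\mathbf z^1$. Averaging (B.6) and letting $l\to\infty$ gives
$$
\tfrac12-\Phi(-1/\sigma(\mathbf x))\le(\tau\|p_1\|_\infty/2)^{1/2},
$$
which is false for small $\tau$. ∎

## Appendix C: Technical lemmas

Throughout, (A1)–(A3) hold and $n$ is large.

### C.1. The backfitting operator

Given $\mathbf X$, let $\mathbf U$ have density $K_h(\cdot,\mathbf X)$, and put $Z_j=(X_j,U_j)$. The law of $(Z_1,\dots,Z_d)$ has density $p(\mathbf x)/\prod_jp_j(x_j)$ with respect to the product of its marginals. This density is bounded above and below. Hence, for square integrable $F_j=F_j(Z_j)$ and $k\ne j$,
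$$
\mathrm E\Big(\sum_jF_j\Big)^2\ge c\Big\{\Big(\sum_j\mathrm EF_j\Big)^2+\sum_j\operatorname{Var}F_j\Big\},\qquad|\mathrm E(F_k\mid Z_j)|\le C\,\mathrm E|F_k|. \tag{C.1}
$$
The first inequality is of the type used by Stone (1985).

Put $\mathbf M_{jj}=\mathrm E\hat{\mathbf M}_{jj}$ and, for $k\ne j$, $\mathbf M_{jk}(u,v)=\mathrm E\{\mathbf k(X_j,u)\mathbf k(X_k,v)^\top\}$. Define $\mathcal M=\mathcal D+\mathcal B$ by
$$
(\mathcal D\mathbf f)_j=\mathbf M_{jj}\mathbf f_j,\qquad
(\mathcal B\mathbf f)_j(u)=\sum_{k\ne j}\int\mathbf M_{jk}(u,v)\mathbf f_k(v)\,dv+1_{\{j\ge2\}}\,\mathbf e\mathbf e^\top\!\int\mathbf f_j .
$$
Sample versions carry hats. Constants can be moved between components without changing $\mathbf f[\cdot,\cdot]$. So the constrained problem (2.1) is equivalent to the unconstrained problem with the penalty $\sum_{j\ge2}(\int\mathbf e^\top\mathbf f_j)^2$. The normal equations are therefore
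$$
\mathcal M\mathbf f_W=\big(\mathrm E\{\mathbf k(X_j,\cdot)W\}\big)_j,\qquad\hat{\mathcal M}\hat{\mathbf f}_W=\big(\mathbb P_n\{\mathbf k(X_j,\cdot)W\}\big)_j . \tag{C.2}
$$

Let $\hat\delta=\max_{j,k}\|\hat{\mathbf M}_{jk}-\mathbf M_{jk}\|_\infty$, including $j=k$, and let $\delta_n=\sqrt{\log n/(nh^2)}$. The summands of $\hat{\mathbf M}_{jk}$ have size and variance $O(h^{-2})$, and Lipschitz constants $O(h^{-3})$. Bernstein's inequality on a grid gives $\hat\delta=O_p(\delta_n)$. Let $\Omega_n$ be the event that $\hat\delta$ is below a sufficiently small constant. Then $\mathrm P(\Omega_n)\to1$.

**Lemma 1.** *The eigenvalues of $\mathbf M_{jj}(u)$ lie in $[c,C]$, and $\langle\mathbf f,\mathcal M\mathbf f\rangle\ge c\|\mathbf f\|_2^2$. The inverse of $\mathcal M$ preserves continuity and satisfies*
$$
|(\mathcal M^{-1}\mathbf f)_j(u)|\le C\{|\mathbf f_j(u)|+\|\mathbf f\|_1\}. \tag{C.3}
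$$
*On $\Omega_n$, the same holds for the sample versions. The constants are unchanged when the operators act columnwise on matrix-valued functions.*

*Proof.* The kernel $K_h(u,x)$ lies between $h^{-1}K((u-x)/h)$ and twice that value. At least one of $[u-h,u]$ and $[u,u+h]$ lies in $[0,1]$. These facts and (A1) give the eigenvalue bounds, and they show that $\mathcal B$ has a uniformly bounded kernel.

Put $c_j=\mathrm E\{\mathbf f_j(U_j)^\top\mathbf v(X_j,U_j)\}$. By (C.1),
$$
\begin{aligned}
\langle\mathbf f,\mathcal M\mathbf f\rangle&=\mathrm E\,\mathbf f[\mathbf X,\mathbf U]^2+\sum_{j\ge2}\Big(\int\mathbf e^\top\mathbf f_j\Big)^2\\
&\ge c\Big\{\Big(\sum_jc_j\Big)^2+\sum_j\|\mathbf f_j-c_j\mathbf e\|_2^2+\sum_{j\ge2}\Big(\int\mathbf e^\top\mathbf f_j\Big)^2\Big\}.
\end{aligned}
$$
For $j\ge2$, we have $|c_j|\le|\int\mathbf e^\top\mathbf f_j|+\|\mathbf f_j-c_j\mathbf e\|_2$. The term $(\sum_jc_j)^2$ then controls $c_1$. This proves the lower bound, so $\mathcal M^{-1}$ is bounded on $L_2$.

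The operator $\mathcal B$ maps $L_1$ boundedly into the continuous functions. Continuity and (C.3) now follow from
$$
\mathcal M^{-1}=\mathcal D^{-1}-\mathcal D^{-1}\mathcal B\mathcal D^{-1}+\mathcal D^{-1}\mathcal B\mathcal M^{-1}\mathcal B\mathcal D^{-1}.
$$
Every bound used here is valid in Frobenius norms. Finally, $\hat{\mathcal M}-\mathcal M$ has $L_2$ operator norm at most $C\hat\delta$, so the argument extends to $\hat{\mathcal M}$ on $\Omega_n$. ∎

### C.2. Population residuals

For a bounded additive $\eta$, define the univariate fits and residuals
$$
\mathbf f_j^0(u)=\mathbf M_{jj}(u)^{-1}\mathrm E\{\mathbf k(X_j,u)\eta_j(X_j)\},\qquad r_\eta^{(j)}(x,u)=\eta_j(x)-\mathbf f_j^0(u)^\top\mathbf v(x,u).
$$
Put $Q_j(\eta_j)=\mathrm E\,r_\eta^{(j)}(Z_j)^2$ and $\bar r_\eta^{(j)}(x)=\int r_\eta^{(j)}(x,u)K_h(u,x)\,du$. These objects depend only on $\eta_j$, and we use the same notation for univariate functions.

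**Lemma 2.** *For $|x-u|\le h$,*
$$
|r_\eta^{(j)}(x,u)|\le C\inf_{\ell\text{ affine}}\ \sup_{t\in[0,1],\,|t-u|\le h}|\eta_j(t)-\ell(t)| .
$$
*Moreover, $\|r_\eta-\sum_jr_\eta^{(j)}\|_\infty\le C\sum_j\|\bar r_\eta^{(j)}\|_1$. Under (S), $Q(\eta)\ge c\sum_jQ_j(\eta_j)$.*

*Proof.* The univariate fit reproduces affine functions, and $\mathbf M_{jj}^{-1}$ is bounded. This gives the first claim.

For the second, move constants among the $\mathbf f_j^0$ so that $\mathbf f^0$ satisfies the constraint in (2.1). This leaves $\mathbf f^0[\cdot,\cdot]$ unchanged. Since $\mathrm E\{\mathbf k(X_j,u)r_\eta^{(j)}(X_j,u)\}=0$, (C.2) gives
$$
\{\mathcal M(\mathbf f_\eta-\mathbf f^0)\}_j(u)=\sum_{k\ne j}\mathrm E\{\mathbf k(X_j,u)\bar r_\eta^{(k)}(X_k)\}.
$$
The right side is bounded by $C\sum_k\|\bar r_\eta^{(k)}\|_1$, and (C.3) applies.

For the third, apply (C.1) to $F_j=\eta_j(X_j)-\mathbf f_{\eta,j}(U_j)^\top\mathbf v(X_j,U_j)$. The mean of $F_j$ can be absorbed into the fit, so $\operatorname{Var}F_j\ge Q_j(\eta_j)$. ∎

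### C.3. Proofs of Propositions 1 and 2

Existence, uniqueness and linearity follow from (C.2) and Lemma 1. The bound on $\|r_\eta\|_\infty$ follows from Lemma 2 and Taylor's theorem.

Now let $\eta_j\in C^2[0,1]$, and let $\ell_u$ be the line that defines $\kappa(u)$. Uniform continuity of $\eta_j''$ and $p_j$ gives, uniformly for $|x-u|\le h$,
$$
r_\eta^{(j)}(x,u)=\frac{h^2}2\eta_j''(x)\Big\{\frac{(x-u)^2}{h^2}-\ell_u(x)\Big\}+o(h^2).
$$
We have $\ell_u\equiv\mu_2$ for $u\in[2h,1-2h]$. So $\bar r_\eta^{(j)}$ is $o(h^2)$ on $[3h,1-3h]$ and $O(h^2)$ elsewhere, and its $L_1$ norm is $o(h^2)$. By Lemma 2, uniformly on the strip,
$$
r_\eta(\mathbf x,\mathbf u)=\frac{h^2}2\sum_j\eta_j''(x_j)\Big\{\frac{(x_j-u_j)^2}{h^2}-\ell_{u_j}(x_j)\Big\}+o(h^2). \tag{C.4}
$$
Taking $\mathbf u=\mathbf x$ completes the proof of Proposition 1.

For Proposition 2, note that $\hat{\mathbf M}_{jj}(x_j)\to p_j(x_j)\operatorname{diag}(1,\mu_2)$ in probability. The vectors $\sqrt{nh}\,\mathbb P_n\{\mathbf k(X_j,x_j)\varepsilon\}$ are centered by (1.1), and they have bounded variances. The variance of the first entry tends to $p_j(x_j)^2\sigma_j^2(x_j)$. Covariances between different $j$ are $O(h)$, and the Lyapunov sum of order $\alpha$ is $O((nh)^{1-\alpha/2})$. The central limit theorem and Slutsky's lemma give the result. ∎

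### C.4. Stochastic bounds

Let $W$ be a real or vector-valued function of $(\mathbf X,Y)$, possibly depending on $n$. For vector $W$, the fits have one column for each entry. Put $\Delta_W=\hat{\mathbf f}_W-\mathbf f_W$, and let $H_W$ be the supremum of $|r_W(\mathbf u)|$ over $\max_j|u_j-X_j|\le h$. Define
$$
\chi_{W,j}(u_j)=\mathbf v(X_j,u_j)\int r_W(\mathbf u)^\top K_h(\mathbf u,\mathbf X)\,d\mathbf u_{-j},\qquad\xi_W=\mathbb P_n\chi_W .
$$
By (C.2), $\mathrm E\chi_W=0$ and $\hat{\mathcal M}\Delta_W=\xi_W$. Also, $|\chi_{W,j}(u)|\le\sqrt2\,K_h(u,X_j)H_W$.

We use the norm $\|\mathbf f\|_*^2=\|\mathbf f\|_2^2+\sum_j\mathbb P_n|\mathbf f_j(X_j)|^2$. On $\Omega_n$, for either criterion,
$$
\mathbb P_n\int|\mathbf f[\mathbf X,\mathbf u]|^2\,d\nu\le C\|\mathbf f\|_*^2 . \tag{C.5}
$$

**Lemma 3.** *Suppose that $\mathrm E(H_W^2\mid\mathbf X)\le\varsigma^2$ for a nonrandom $\varsigma$. The following bounds do not depend on the dimension of $W$.*

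(a) *We have $\sup_u\mathrm E|\xi_{W,j}(u)|^2\le C\varsigma^2/(nh)$, and*
$$
\|\xi_W\|_*+\|\Delta_W\|_*=O_p\big(\varsigma/\sqrt{nh}\big),\qquad\|\Delta_W-\mathcal M^{-1}\xi_W\|_*=O_p\big(\delta_n\varsigma/\sqrt{nh}\big).
$$

(b) *Let $A$ be a real function of $(\mathbf X,Y)$. If $A$ depends only on $\mathbf X$, or if $H_W\le\varsigma$, then*
$$
\mathrm E\big|\mathbb P_n\{A\,(\mathcal M^{-1}\xi_W)_j(X_j)\}\big|^2\le C\varsigma^2\Big[\frac{\mathrm E\{\mathrm E(A\mid X_j)^2\}}n+\frac{\mathrm EA^2}{(nh)^2}\Big].
$$

(c) *For bounded additive $\eta$, with probability at least $1-1/n$,*
$$
\|\xi_\eta\|_\infty\le C\|r_\eta\|_\infty\sqrt{\log n/(nh)}.
$$

(d) *Let $W$ be real, with $\varsigma=O(1)$ and $\mathrm EH_W^\alpha=O(1)$ for some $\alpha>2$. Then $\Delta_{W,j}-\hat{\mathbf M}_{jj}^{-1}\xi_{W,j}$ is $O_p(n^{-1/2})$ along any nonrandom sequence of points and in $L_2$. It is $O_p(n^{-1/2}h^{-1/\alpha})$ uniformly.*

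*Proof.* (a) The first bound is a variance calculation. When $\xi_{W,j}$ is evaluated at $X_{ij}$, the $i$th summand has second moment at most $C\varsigma^2/(nh)^2$. The other summands are handled conditionally on $X_{ij}$. Hence $\mathrm E\|\xi_W\|_*^2\le C\varsigma^2/(nh)$.

By Lemma 1, $\mathcal M^{-1}$ and $\hat{\mathcal M}^{-1}$ are bounded for $\|\cdot\|_*$ on $\Omega_n$. In the same norm, $\mathcal M-\hat{\mathcal M}$ has norm at most $C\hat\delta$. The claims follow from
$$
\Delta_W=\hat{\mathcal M}^{-1}\xi_W,\qquad\Delta_W-\mathcal M^{-1}\xi_W=\mathcal M^{-1}(\mathcal M-\hat{\mathcal M})\Delta_W .
$$

(b) Write $O_i=(\mathbf X_i,Y_i)$, and let primes denote quantities computed from an independent copy $O'$ of $O$. The statistic equals $n^{-2}\sum_{i,i'}t(O_i,O_{i'})$, where $t(O,O')=A\,(\mathcal M^{-1}\chi_W')_j(X_j)$. We have $\mathrm E(t\mid O)=0$. By (C.3),
$$
|(\mathcal M^{-1}\chi_W')_j(u)|\le CH_W'\{1+K_h(u,X_j')\}. \tag{C.6}
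$$
Put $t_1=\mathrm E(t\mid O')$. Separating the diagonal and using the Hoeffding decomposition, we bound the second moment by
$$
C\big\{n^{-1}\mathrm E|t_1|^2+n^{-2}\mathrm E|t(O,O')|^2+n^{-2}\mathrm E|t(O,O)|^2\big\}.
$$
Either hypothesis in (b) gives $\mathrm E(A^2H_W^2)\le\varsigma^2\mathrm EA^2$. So the last two expectations are at most $C\varsigma^2h^{-2}\mathrm EA^2$. With $a(u)=\mathrm E(A\mid X_j=u)$, (C.6) gives
$$
|t_1|\le CH_W'\int|a(u)|\{1+K_h(u,X_j')\}\,du .
$$
Jensen's inequality then yields $\mathrm E|t_1|^2\le C\varsigma^2\mathrm Ea(X_j)^2$.

(c) By scaling, assume that $\|r_\eta\|_\infty\le1$. We can write
$$
\chi_{\eta,j}(u)=\mathbf k(X_j,u)\{w(\mathbf X)-L_u(X_j)\},
$$
where $w$ does not depend on $u$ and $L_u=\mathbf f_{\eta,j}(u)^\top\mathbf v(\cdot,u)$ is affine. Moreover, $|w(\mathbf x)-L_u(x_j)|\le1$ whenever $|x_j-u|\le h$.

Cover $[0,1]$ by $O(1/h)$ subintervals $I$ of length $h/2$, and fix $u_I\in I$. For $u\in I$, we have $|L_u-L_{u_I}|\le2$ on $I$. Hence $L_u-L_{u_I}=\mathbf v(\cdot,u_I)^\top\mathbf c_u$ with $|\mathbf c_u|\le C$. It follows that $|w(\mathbf x)-L_{u_I}(x_j)|\le C$ when $x_j$ is within $h$ of $I$. For $u\in I$,
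$$
\xi_{\eta,j}(u)=(\mathbb P_n-\mathrm E)\big[\mathbf k(X_j,u)\{w(\mathbf X)-L_{u_I}(X_j)\}\big]-(\mathbb P_n-\mathrm E)\big[\mathbf k(X_j,u)\mathbf v(X_j,u_I)^\top\big]\mathbf c_u .
$$
Both bracketed expressions have size and variance $O(1/h)$, and Lipschitz constants $O(h^{-2})$ in $u\in I$. Bernstein's inequality and a union bound over a grid of polynomial size prove (c).

(d) We have $\hat{\mathbf M}_{jj}\Delta_{W,j}-\xi_{W,j}=-(\hat{\mathcal B}\Delta_W)_j$. Put $\mathbf f=\mathcal M^{-1}\xi_W$. By (a) and (A3),
$$
\|\hat{\mathcal B}\Delta_W-\mathcal B\mathbf f\|_\infty=O_p(\delta_n/\sqrt{nh})=o_p(n^{-1/2}).
$$
Let $p_{jk}$ be the density of $(X_j,X_k)$. Then
$$
(\mathcal B\mathbf f)_j(u)=\int\mathbf k(x,u)N_j(x)\,dx+1_{\{j\ge2\}}\mathbf e\mathbf e^\top\!\int\mathbf f_j,
$$
where
$$
N_j(x)=\sum_{k\ne j}\iint p_{jk}(x,y)\mathbf k(y,v)^\top\mathbf f_k(v)\,dy\,dv .
$$
By (C.6), $N_j(x)$ and $\int\mathbf f_j$ are averages of independent centered variables bounded by $CH_W$. The Marcinkiewicz–Zygmund inequality bounds their $\alpha$th absolute moments by $Cn^{-\alpha/2}$, uniformly in $x$. Hence $\sup_u\mathrm E|(\mathcal B\mathbf f)_j(u)|^2\le C/n$, which gives the pointwise and $L_2$ claims. The uniform claim follows from Hölder's inequality, since $|\int\mathbf k(x,u)N_j(x)\,dx|\le Ch^{-1/\alpha}\|N_j\|_\alpha$. ∎

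## References

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *J. Econometrics* **186** 345–366.

Brown, L.D., Low, M.G. and Zhao, L.H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

Eubank, R.L. and Speckman, P.L. (1994). Nonparametric estimation of functions with jump discontinuities. In *Change-point Problems. IMS Lecture Notes–Monograph Series* **23** 130–144.

Glad, I.K. (1998). Parametrically guided non-parametric regression. *Scand. J. Stat.* **25** 649–668.

Hengartner, N., Matzner-Løber, E., Rouvière, L. and Burr, T. (2009). Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128.

Hiabu, M., Mammen, E. and Meyer, J.T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

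Hjort, N.L. and Glad, I.K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23** 882–904.

Hong, H., Lee, Y.K. and Park, B.U. (2023). Additive regression with parametric help. *Bernoulli* **29** 3059–3092.

Huang, J.Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

Huang, L.-S. and Chen, J. (2008). Analysis of variance, coefficient of determination and F-test for local polynomial regression. *Ann. Statist.* **36** 2085–2109.

Huang, L.-S. and Davidson, P.W. (2010). Analysis of variance and F-tests for partial linear models with applications to environmental health data. *J. Amer. Statist. Assoc.* **105** 991–1004.

Jeon, J.M., Lee, Y.K., Mammen, E. and Park, B.U. (2022). Locally polynomial Hilbertian additive regression. *Bernoulli* **28** 2034–2066.

Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

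Lee, Y.K., Mammen, E., Nielsen, J.P. and Park, B.U. (2020). Nonparametric regression with parametric help. *Electron. J. Stat.* **14** 3845–3868.

Lu, Z., Lundervold, A., Tjøstheim, D. and Yao, Q. (2007). Exploring spatial nonlinearity using additive approximation. *Bernoulli* **13** 447–472.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

Pfanzagl, J. (2000). On local uniformity for estimators and confidence limits. *J. Statist. Plann. Inference* **84** 27–53.

Stone, C.J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.
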